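\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\R}{\mathbb{R}}
\def\QED{~\rule[-1pt]{5pt}{5pt}\par\medskip}

\begin{document}

\begin{frontmatter}

\title{Convergence and divergence of incremental adaptive systems with a varying delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The incremental adaptation law estimates a constant parameter by correcting the estimate
held $\tau$ time units earlier. For a first-order error model, Sun proved that the tracking
error converges for every constant $\tau$. We determine how far the constancy of $\tau$ can
be relaxed. Each continuous positive periodic delay has an exact threshold for the feedback
gain, possibly infinite, which is given by the invariant densities of $t\mapsto t-\tau(t)$.
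Above it the error converges for all admissible regressors. Below it an arbitrarily small,
persistently exciting regressor makes the error diverge exponentially. For a sinusoidal
variation of fixed frequency and small amplitude, the nominal delays that guarantee
convergence form a nowhere dense set of nearly full measure. We also find the exact
worst-case growth exponent when $\tau\ge\tau_0$ and $\dot\tau\le d<1$. Neither saturation nor
a dead zone restores convergence. A first-order filter in the memory restores it for all
continuous delays between positive bounds if and only if its time constant is at least half
that of the error loop.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider the tracking error equation of a first-order uncertain plant,
\begin{equation}
\dot e=b\,\big(\theta^T\varphi(t,e)+u\big),
\label{sys}
\end{equation}
in which $e$ and $u$ are scalars, $\theta$ is an unknown constant vector, and $b\ne0$ is an
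unknown constant of known sign. We call the regressor $\varphi$ \emph{admissible} if it is
continuous, locally Lipschitz in $e$, and bounded on $[0,\infty)\times B$ for every bounded
set $B$.

Sun \cite{sun13} proposed to replace the usual integral adaptation law by
\begin{equation}
\hat\theta(t)=
\begin{cases}
\hat\theta(t-\tau)+\sgn(b)\,\gamma\,\varphi(t,e(t))\,e(t), & t\ge0,\\
\hat\theta_0, & t<0,
\end{cases}
\label{law}
\end{equation}
and to combine this incremental law with one of the controllers
\begin{align}
u&=-\sgn(b)\,\kappa e-\hat\theta^T(t)\varphi, \label{u1}\\
u&=-\sgn(b)\Big(\kappa+\frac{\gamma}{2}\|\varphi\|^2\Big)e-\hat\theta^T(t-\tau)\varphi .
\label{u2}
\end{align}
Theorems 1 and 2 of \cite{sun13} give $e(t)\to0$ for all constants $\kappa,\gamma,\tau>0$.
They also show that $\hat\theta$ and $u$ are \emph{bounded in mean square}, that is, their
squared norms have uniformly bounded integrals over intervals of a fixed length. In
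\eqref{u2} we have shifted the time argument of the estimate by $\tau$. The correction term
is printed with the opposite sign in \cite{sun13}; the sign in \eqref{law} is the one for
which the cross terms of the Lyapunov analysis cancel.

Laws of this form also occur in repetitive and periodic adaptive control
\cite{hara88,xu04,sun06}. There $\tau$ has to match the period of an unknown signal, and a
mismatch is known to degrade performance \cite{ramos11}. In \cite{sun13} there is nothing to
match. The law is motivated by integrating the integral law over $[t-\tau,t]$, and this works
for any function $\tau(t)$. The point $(e,\hat\theta)=(0,\theta)$ also remains an equilibrium
for any $\tau(t)$. Since every constant delay gives convergence, one may expect a slightly
varying delay, such as a timing error, to give it too. We show that this is false, and find
the exact limits.

From now on a \emph{delay} is a continuous function with
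$0<\tau_-\le\tau(t)\le\tau_+<\infty$, and
\[
r(t)=t-\tau(t),\qquad a=\kappa|b| .
\]
Suppose that $\tau$ is $T$-periodic. An \emph{invariant density} is a $T$-periodic function
$\rho\ge0$ with $0<\int_0^T\rho\,dt<\infty$ such that
\begin{equation}
\int_0^T p(r(t))\rho(t)\,dt=\int_0^T p(t)\rho(t)\,dt
\label{inv}
\end{equation}
for all continuous $T$-periodic $p$. With $\inf\emptyset=\infty$, define
\begin{equation}
\begin{split}
a_*=\inf\{\alpha\ge0:\ &\exp(-2\alpha t)\rho(t)\text{ is nonincreasing}\\
&\text{for some invariant density }\rho\}.
\end{split}
\label{astar}
\end{equation}
Our main result, Theorem \ref{thm.main}, says that \eqref{sys}--\eqref{u1} gives $e\to0$ for
all admissible regressors and initial data if and only if
\[
\kappa|b|\ge a_* .
\]
Below the threshold the error can diverge exponentially. The adaptation gain plays no role,
and $\tau$ need not be differentiable. Controller \eqref{u2} has the same threshold, although
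at equality we prove only boundedness for it.

Theorem \ref{thm.sin} applies the criterion to $\tau=\tau_0+\delta\sin\omega t$ with
$0<\delta\omega<1$. No gain suffices for an open dense set of $\tau_0$. Yet any given gain
suffices for most $\tau_0$ in a given compact interval, in the sense of measure, once
$\delta$ is small. Theorems \ref{thm.rate} and \ref{thm.fade} give sharp results for delays
that are known only through bounds on $\dot\tau$. Section \ref{sec.robust} examines three
remedies.

The closest earlier work concerns the circle map induced by $r$. Otto, M\"uller and Radons
\cite{otto17,muller17} divided periodic delays with $\dot\tau<1$ into conservative ones, for
which $r$ is conjugate to a rotation, and dissipative ones. They described the resulting
Arnold tongues and the effect on the tail of the Lyapunov spectrum of retarded equations. For
waves between periodically moving walls, the energy can grow exponentially inside the tongues
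and stays bounded under a smooth conjugacy \cite{cooper93,llave99}. In teleoperation it is
well known that an increasing delay can generate energy, and a gain $\sqrt{1-\dot\tau}$ is
used to compensate \cite{lozano02}. We take the circle map viewpoint and this energy
computation from those works. They do not decide the convergence of the adaptive loop. Its
error equation is damped, and its free recursion $\hat\theta(t)=\hat\theta(r(t))$ never
increases the supremum norm. Nor does the division into two classes decide it: a smooth
conservative delay can require an arbitrarily large gain, while some delays that violate
$\dot\tau<1$ allow every gain (Remarks \ref{rem.clock} and \ref{rem.fast}). To our knowledge,
no necessary and sufficient condition was available for \eqref{law} with a varying delay.

Our method is to prescribe the estimate and then solve for the regressor. For small
regressors, which is the regime of slow adaptation \cite{riedle85}, this reduces the
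construction of a divergent solution to a linear inequality. The dual of that inequality is
precisely a weighted form of the Lyapunov analysis in \cite{sun13}, so no gap is left between
the two. The duality extends the one between coboundaries and invariant measures that is
familiar in ergodic optimization \cite{jenkinson19}.

\section{Analysis of incremental adaptive systems with a varying delay}

Put $z=\sqrt{|b|/\gamma}\,(\hat\theta-\theta)$ and $\psi=\sgn(b)\sqrt{\gamma|b|}\,\varphi$,
and let $z_0$ correspond to $\hat\theta_0$. Set $\sigma=1$ for \eqref{u1} and $\sigma=0$ for
\eqref{u2}. The closed loop is the case $\mu=0$ of
\begin{align}
&\dot e=-\Big(a+\frac{1+\sigma}{2}\|\psi\|^2\Big)e-\psi^Tm,\qquad z=m+\psi e, \label{n1}\\
&m(t)=y(r(t)),\qquad y+\mu\dot y=z,\qquad y(t)=z_0\quad(t<0). \label{n2}
\end{align}
Thus $y=z$ in all theorems of this section. The case $\mu>0$, with $y(0)=z_0$, is needed in
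Section \ref{sec.robust}. For $q=e^2$, \eqref{n1} gives
\begin{equation}
\dot q+2aq=F_\sigma[y]:=\|m\|^2-\|z\|^2-\sigma\|z-m\|^2 .
\label{energy}
\end{equation}
We use the notation $F_\sigma[y]$ for any function $y$, with $m=y\circ r$ and
$z=y+\mu\dot y$. Note that $F_0[y]\ge F_1[y]=2z^T(m-z)$.

Solutions are constructed in steps of length $\tau_-$. On each step $m$ is a known bounded
Borel function and $\dot q\le\|m\|^2$. Hence a unique solution exists for all $t\ge0$, with
$e$ locally absolutely continuous. Convergence will be deduced from the Barbalat-like lemma
\cite[Lemma 1]{sun13}: if $q\ge0$, $\int_t^{t+1}q\,ds\to0$ and $\dot q$ is bounded in mean
square, then $q\to0$. (The last hypothesis makes $q$ uniformly continuous.)

We call a regressor \emph{asymptotically periodic} if it is a continuous scalar function of
$t$ alone and differs by an exponentially decaying term from a continuous periodic function
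that is not identically zero. Such a regressor is admissible and persistently exciting. Two
lemmas carry the analysis. Unless a controller is named, every statement holds for both.

\begin{lemma}\label{lem.real}
Let $\tau$ be $T$-periodic, $\mu\ge0$, and $z_0\in\R\setminus\{0\}$.

{\rm(i)} Let $Y(t)=\exp(\lambda t)P(t)$, where $\lambda\ge0$ and $P$ is smooth and
$T$-periodic. Suppose that
\begin{equation}
\int_0^\infty\exp(-2as)\,F_1[Y](t-s)\,ds>0\quad\text{for all }t .
\label{pos}
\end{equation}
Then, for every sufficiently large $|e(0)|$, some asymptotically periodic $\psi$ gives
$|e(t)|\ge c\exp(\lambda t)$ on $[0,\infty)$ with $c>0$.

{\rm(ii)} Suppose that smooth $T$-periodic functions $p$ and $g>0$ satisfy
\begin{equation}
p(r(t))-p(t)-\mu\dot p(t)>\dot g(t)+2ag(t)\quad\text{for all }t .
\label{primal}
\end{equation}
Let $e(0)\ne0$ and $\eta>0$. Then some asymptotically periodic $\psi$ with $|\psi|\le\eta$
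gives $|e(t)|\ge c\exp(\lambda t)$ on $[0,\infty)$ with $c,\lambda>0$. Another such $\psi$
gives $\inf_t|e(t)|>0$ and $\sup_t|z(t)-z_0|\le\eta$.

All these regressors are smooth if $\tau$ is smooth.
\end{lemma}

\begin{lemma}\label{lem.alt}
Let $\tau$ be $T$-periodic and $a>0$. If $a\ge a_*$, there is a right-continuous invariant
density $\rho$, lying between two positive constants, such that $\exp(-2at)\rho(t)$ is
nonincreasing. If $a<a_*$, then \eqref{primal} with $\mu=0$ holds for some smooth
$T$-periodic $p$ and $g>0$.
\end{lemma}

Both lemmas are proved in the Appendix. They lead to the following criterion.

\begin{theorem}\label{thm.main}
Consider \eqref{sys} and \eqref{law} with a $T$-periodic delay.

{\rm(i)} Let $a\ge a_*$. For every admissible regressor and all initial data, $e$ is bounded,
and $\hat\theta$ and $u$ are bounded in mean square. With controller \eqref{u1}, $e(t)\to0$.
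With controller \eqref{u2}, $e(t)\to0$ provided that $a>a_*$.

{\rm(ii)} Let $a<a_*$. For every $e(0)\ne0$, all scalars $\hat\theta_0\ne\theta$ and every
$\eta>0$, there are an asymptotically periodic regressor with $|\varphi|\le\eta$ and constants
$c,\lambda>0$ such that
\[
|e(t)|\ge c\exp(\lambda t)\quad\text{for all }t\ge0 .
\]
The regressor is smooth if $\tau$ is smooth.
\end{theorem}

{\bf Proof.}
Part (ii) follows from Lemma \ref{lem.alt} and Lemma \ref{lem.real}(ii).

For (i), take $\rho$ from Lemma \ref{lem.alt}. Let $f$ be continuous with compact support.
Apply \eqref{inv} to $p=\sum_k f(\cdot+kT)$ and use $r(t+kT)=r(t)+kT$ to obtain
\begin{equation}
\int_\R f(r(s))\rho(s)\,ds=\int_\R f(s)\rho(s)\,ds .
\label{invline}
\end{equation}
This is an equality of two Radon measures, so it holds for all Borel $f\ge0$. Let $f$ equal
$\|z\|^2$ on $[-\tau_+,t-\tau_-]$ and zero elsewhere. This interval contains $r([0,t])$, and
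therefore
\begin{equation}
\int_0^t\rho\|m\|^2ds\le\int_{-\tau_+}^{t-\tau_-}\rho\|z\|^2ds .
\label{passive}
\end{equation}
The measure $d\zeta=2a\rho\,dt-d\rho$ is nonnegative because $\exp(-2at)\rho$ is
nonincreasing. Multiply \eqref{energy} by $\rho$, integrate by parts, and use
\eqref{passive}. This gives
\begin{equation}
\begin{split}
\rho(t)q(t)+\int_{t-\tau_-}^t\rho\|z\|^2ds&+\int_{(0,t]}q\,d\zeta
+\sigma\int_0^t\rho\|z-m\|^2ds\\
&\le\rho(0)q(0)+\|z_0\|^2\int_{-\tau_+}^0\rho\,ds .
\end{split}
\label{budget}
\end{equation}
Since $\rho$ has a positive lower bound, $e$ is bounded and $z$ is bounded in mean square.
Then $\psi$ is bounded along the solution, so $m=z-\psi e$, $u$ and $\dot q$ are bounded in
mean square.

If $a>a_*$, choose $\rho$ by applying Lemma \ref{lem.alt} to some $a'\in(a_*,a)$. Then
$d\zeta\ge2(a-a')\rho\,dt$, and \eqref{budget} gives $\int_0^\infty q\,ds<\infty$. The
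Barbalat-like lemma yields $q\to0$.

If $a=a_*$ and $\sigma=1$, then \eqref{budget} gives $z-m\in L^2(0,\infty)$. By the
Cauchy--Schwarz inequality, the integral of $|2z^T(m-z)|$ over $[t,t+1]$ tends to zero.
Variation of constants in $\dot q+2aq=2z^T(m-z)$ now yields $q\to0$.
\QED

\begin{remark}
The regressor in (ii) is built from the gains and the initial data. Once it is fixed,
however, the solution is linear in $(e(0),z_0)$. The data for which $e(t)=o(\exp(\lambda t))$
thus form a proper subspace of $\R^2$, and the same regressor makes the error unbounded for
almost all initial data.
\end{remark}

\begin{remark}\label{rem.clock}
Suppose that $h$ is a $C^2$ function with
\begin{equation}
\dot h>0,\qquad h(t+T)=h(t)+T,\qquad h(r(t))=h(t)-\beta
\label{conj}
\end{equation}
for a constant $\beta$. A change of variable shows that $\dot h$ is an invariant density, so
$a_*\le\frac12\max(\ddot h/\dot h)$. Equality holds if $\beta/T$ is irrational, because an
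irrational rotation has only one invariant probability measure. For example, a memory of
fixed length $\beta$, driven by a clock of rate $1+c\cos\omega t$ with $0<c<1$, has the delay
defined by
\[
\int_{t-\tau(t)}^t(1+c\cos\omega s)\,ds=\beta .
\]
If $\beta\omega/2\pi$ is irrational, then
\[
a_*=\frac{c\,\omega}{2\sqrt{1-c^2}},\qquad\text{while}\qquad|\tau(t)-\beta|\le\frac{2c}{\omega}.
\]
\end{remark}

\begin{remark}\label{rem.fast}
Let $\tau(0)>T$, and let $r$ have slopes $3,-3,3$ on the successive thirds of each period.
Then $\rho=1$ is invariant and $a_*=0$, although $\dot\tau$ takes the values $-2$ and $4$.
The customary condition $\dot\tau<1$ is therefore neither necessary nor sufficient.
\end{remark}

For sinusoidal delays the threshold depends on arithmetic properties of the delay.

\begin{theorem}\label{thm.sin}
Fix $\omega>0$ and a compact interval $I\subset(0,\infty)$ of positive length. Let
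$\tau(t)=\tau_0+\delta\sin\omega t$ with $\tau_0\in I$ and
$0<\delta<\min\{1/\omega,\min I\}$.

{\rm(i)} For each such $\delta$, we have $a_*=\infty$ for all $\tau_0$ in an open dense
subset of $I$.

{\rm(ii)} For each $a>0$, the Lebesgue measure of $\{\tau_0\in I:a_*<a\}$ tends to that of
$I$ as $\delta\to0$.
\end{theorem}

{\bf Proof.}
Here $T=2\pi/\omega$ and $r$ is an increasing diffeomorphism. Let $r^n$ denote its iterates
and put $\beta(\tau_0)=\lim_n(t-r^n(t))/n$. Up to sign, $\beta/T$ is the rotation number. We
use the following standard facts \cite[Section 11.1]{katok95}. The function $\beta$ is
continuous and nondecreasing, and it is strictly increasing wherever $\beta/T$ is irrational.
If $\beta/T=k/n$, then $H(t)=r^n(t)-t+kT$ has a zero.

(i) By these facts, the values of $\tau_0$ with rational $\beta/T=k/n$ are dense. Fix one in
the interior of $I$. If $H$ vanished identically on $\R$, it would vanish on $\mathbb C$. The
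entire function $r$ would then be injective and hence affine, which it is not. So $H$ has a
zero and a nonzero value. It depends continuously on $\tau_0$ and decreases strictly with
$\tau_0$. Consequently, arbitrarily near the chosen value, there is an open interval of
parameters for which $H$ takes both signs.

Suppose that $a_*<\infty$ for such a parameter. Take $\rho$ from Lemma \ref{lem.alt} and put
$h(t)=\int_0^t\rho\,ds$. This function is strictly increasing, and $h(t+T)=h(t)+h(T)$.
Applying \eqref{invline} to the indicator of $[r(s),r(t)]$ shows that $h-h\circ r$ is
constant. Hence $h(r^n(t))-h(t-kT)$ is constant. It vanishes at a zero of $H$, so
$H\equiv0$, a contradiction.

(ii) Inequality \eqref{primal} survives small changes of $\tau_0$. By the alternative proved
in the Appendix, $a_*$ is therefore lower semicontinuous in $\tau_0$, and the set in question
is measurable. Let $D_K$ be the closed set of those $\beta$ for which
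$|\beta/T-k/n|\ge Kn^{-3}$ for all integers $k$ and $n\ge1$. Then $|D_K\cap I|\to|I|$ as
$K\to0$.

We use Arnold's theorem \cite{arnold61}, \cite[Section 12]{arnold88} in the following form.
Given $K,\eta>0$, there is $\varepsilon>0$ with this property: if $r$ is a real analytic
diffeomorphism with $r(t+T)=r(t)+T$ and $\beta\in D_K$, and if $r$ is holomorphic with
$|r(t)-t+\beta|<\varepsilon$ on $|\operatorname{Im}t|<1$, then \eqref{conj} has a real
analytic solution with $|\dot h-1|\le\eta$ and $|\ddot h|\le\eta$ on $\R$.

Fix $K>0$ and $\eta\in(0,1)$ with $\eta/(1-\eta)<2a$, and put
$E=\{\tau_0\in I:\beta(\tau_0)\in D_K\}$. Since $|\beta(\tau_0)-\tau_0|\le\delta$, Arnold's
theorem applies to every $\tau_0\in E$ once $\delta(1+\cosh\omega)<\varepsilon$. Remark
\ref{rem.clock} then gives $a_*<a$ on $E$.

We bound $|E|$ by an argument of Herman \cite{herman77}. Let $h$ belong to $\tau_0\in E$, and
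let $r_1=r-(\tau_1-\tau_0)$ be the map for another parameter $\tau_1$. Then
\[
|h(r_1(t))-h(t)+\beta(\tau_0)|\le(1+\eta)|\tau_1-\tau_0| .
\]
Sum this along an orbit of $r_1$. As $h(t)-t$ is bounded, we find
$|\beta(\tau_1)-\beta(\tau_0)|\le(1+\eta)|\tau_1-\tau_0|$. Hence
$|\beta(E)|\le(1+\eta)|E|$. By continuity, $\beta(E)$ contains
$D_K\cap[\min I+\delta,\max I-\delta]$. Therefore
$\liminf_{\delta\to0}|E|\ge|D_K\cap I|/(1+\eta)$. Let $K$ and $\eta$ tend to zero.
\QED

The exponent supplied by Theorem \ref{thm.main} may be small. The next result identifies the
worst exponent under a bound on $\dot\tau$, and shows that the gains cannot reduce it.

\begin{theorem}\label{thm.rate}
Let $\tau_0>0$, $0<d<1$ and
\[
\Lambda=\frac{1}{2\tau_0}\ln\frac{1}{1-d}.
\]

{\rm(i)} For every $C^1$ delay with $\tau\ge\tau_0$ and $\dot\tau\le d$, every admissible
regressor and all initial data, $e(t)=O(\exp(\Lambda t))$.

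{\rm(ii)} Let $0<\lambda<\Lambda$ and $\eta>0$. There is a sinusoidal delay with
$\tau_0\le\tau\le\tau_0+\eta$ and $|\dot\tau|\le d$ such that, for all $\kappa,\gamma>0$, some
smooth asymptotically periodic regressor and some initial data give
$|e(t)|\ge c\exp(\lambda t)$ with $c>0$.
\end{theorem}

{\bf Proof.}
(i) For a positive, locally Lipschitz weight $\rho$, consider
\[
L(t)=\rho(t)q(t)+\int_{r(t)}^t\rho\|z\|^2ds .
\]
By \eqref{energy}, almost everywhere
\begin{equation}
\dot L\le(\dot\rho-2a\rho)q+\big[\rho(t)-(1-\dot\tau(t))\rho(r(t))\big]\|m\|^2 .
\label{dL}
\end{equation}
For $\rho(t)=\exp(-2\Lambda t)$ we have $\rho(t)/\rho(r(t))\le\exp(-2\Lambda\tau_0)=1-d$.
Thus $\dot L\le0$ and $q(t)\le L(0)\exp(2\Lambda t)$.

(ii) Choose $\tau_1\in(\tau_0,\tau_0+\eta)$ and numbers $k_1,k_2$ with
\[
1-d<k_1<k_2<\exp(-2\lambda\tau_1).
\]
Put $\tau(t)=\tau_1+(d/\omega)\sin\omega t$, where $\omega\tau_1$ is a multiple of $2\pi$ so
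large that $\tau_0\le\tau\le\tau_0+\eta$. Let $T=2\pi/\omega$ and
\[
S(t)=|\sin(\omega t/2)|,\qquad P=(\varepsilon^2+S^2)^{-1/4},\qquad Y=\exp(\lambda t)P .
\]
Then $F_1[Y]=\exp(2\lambda t)G$ with the $T$-periodic function
\[
G=2P\,\big[\exp(-\lambda\tau)\,P\circ r-P\big]\ge-2P^2 .
\]
As $t\to0$, $S(r(t))/S(t)\to1-d$. So there are $t_*\in(0,T/2)$ and $c_0>0$, independent of
$\varepsilon$, such that for $|t|\le t_*$
\[
S(r(t))\le k_1S(t),\qquad\exp(-\lambda\tau(t))\,k_2^{-1/2}\ge1+c_0 .
\]
Put $N=(k_2^2-k_1^2)^{-1/2}$ and $J=\{|t|\le t_*:S(t)\ge N\varepsilon\}$. On $J$ we have
$\varepsilon^2+S(r(t))^2\le k_2^2S(t)^2$. Hence $P\circ r\ge k_2^{-1/2}P$ and
$G\ge2c_0P^2$ on $J$.

Let $\varepsilon\to0$. The integral of $P^2$ over $[-T/2,T/2]\setminus J$ stays bounded.
Indeed, $P^2\le1/S(t_*)$ for $t_*\le|t|\le T/2$, while $P^2\le1/\varepsilon$ on the remaining
set, whose length is $O(\varepsilon)$. The integral of $P^2$ over the whole period tends to
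$\int dt/S=\infty$. It follows that the positive and negative parts of $G$ satisfy
$\int_0^TG^+dt\to\infty$ and $\int_0^TG^-dt=O(1)$. Given $a$, fix $\varepsilon$ so small that
\[
\exp(-2(a+\lambda)T)\int_0^TG^+dt>\int_0^TG^-dt .
\]
Then $\int_0^T\exp(-2(a+\lambda)s)G(t-s)\,ds>0$ for every $t$. Summing over periods gives
\eqref{pos}, and Lemma \ref{lem.real}(i) applies.
\QED

Even a variation that dies out can destroy convergence.

\begin{theorem}\label{thm.fade}
Fix $\kappa,\gamma>0$ and a nonincreasing function $d:[0,\infty)\to(0,1)$. Then $e(t)\to0$
for all $C^1$ delays with $|\dot\tau(t)|\le d(t)$, all admissible regressors and all initial
data if and only if $\int_0^\infty d(t)\,dt<\infty$.
\end{theorem}

{\bf Proof.}
Suppose that the integral is finite. Put $d(s)=d(0)$ for $s<0$ and
\[
\rho(t)=\exp\Big(\frac{1}{\tau_-}\int_0^t\ln(1-d(s))\,ds\Big).
\]
This weight is nonincreasing and has a positive limit. Since $d$ is nonincreasing and
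$\tau\ge\tau_-$, we have $\rho(t)/\rho(r(t))\le1-d(t)$. Hence \eqref{dL} gives
$\dot L\le-2a\rho q$. So $e$ is bounded, $z$ is bounded in mean square, and $q$ is integrable.
As in the proof of Theorem \ref{thm.main}, $q\to0$.

Suppose that the integral is infinite. For integers $k\ge0$ and $0\le s\le1$, put
\[
\tau(k+s)=1+\delta_k\sin^2\pi s,\qquad\delta_k=d(k+1)/\pi .
\]
This is a $C^1$ delay with $|\dot\tau|\le d$, and $\sum\delta_k=\infty$. We have
$r(k+s)=k-1+f_k(s)$, where $f_k(s)=s-\delta_k\sin^2\pi s$. Here $0\le f_k(s)\le s$ on
$[0,1]$, and $f_k(s)\le s-\delta_k/2$ on $[\frac14,\frac34]$.

Choose integers $0=k_0<k_1<\cdots$ with $\sum_{k_{j-1}<k\le k_j}\delta_k\ge1$. Let
$\psi(t)=\sum_{j\ge1}\phi(t-k_j)$, where $\phi\ge0$ is a nonzero smooth function supported in
$(\frac14,\frac34)$. Take $j\ge1$ and $t\in k_j+[\frac14,\frac34]$. After $k_j-k_{j-1}$
applications of $r$, the point $t$ lies in $k_{j-1}+[0,\frac14]$. Its further iterates stay
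in $\mathbb Z+[0,\frac14]$ until they become negative. Thus none of $r(t),r^2(t),\dots$ meets
the support of $\psi$, and $m(t)=z_0$. Solving \eqref{n1} on this interval gives
\[
e(k_j+\tfrac34)=c_1e(k_j+\tfrac14)-c_2z_0
\]
with $c_1,c_2>0$ independent of $j$. If $z_0\ne0$, the error cannot tend to zero.
\QED

\section{Robust treatments of the delay variation}
\label{sec.robust}

Two modifications of \eqref{law}, \eqref{u1} appear in \cite{sun13}. The first passes the
right-hand side of \eqref{law} through a saturation, following \cite{sun06}. The second
handles a disturbance $w$ with $|w|\le\bar w$, added to the right-hand side of \eqref{sys},
by means of a dead zone $|e|\le\Delta$. While $e>\Delta$, that scheme replaces the factor $e$
by $e-\Delta$ in \eqref{law} and \eqref{u1}, and adds $-\bar w/b$ to the input. Neither
modification lowers the threshold.

\begin{corollary}\label{cor.sat}
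Let $\tau$ be periodic, let $a<a_*$, and let $\hat\theta_0\ne\theta$ be scalars.

{\rm(i)} If $e(0)\ne0$ and $\hat\theta_0$ is interior to the interval on which the saturation
is the identity, then the saturated scheme has $\inf_t|e(t)|>0$ for some asymptotically
periodic regressor.

{\rm(ii)} If $e(0)>\Delta$ and $w\equiv\bar w\ge0$, then the error of the dead-zone scheme
diverges exponentially for some asymptotically periodic regressor.
\end{corollary}

{\bf Proof.}
By Lemma \ref{lem.alt}, Lemma \ref{lem.real}(ii) applies. For small $\eta$ its second
solution never activates the saturation, which proves (i). In (ii), $e-\Delta$ obeys
\eqref{n1}, \eqref{n2} as long as it is positive, and the first solution of the lemma never
changes sign.
\QED

A third remedy is the low-pass filter of repetitive control \cite{hara88}. Since $\theta$ is
constant, the filter leaves the equilibrium unchanged. For $\mu>0$, replace \eqref{law} by
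\begin{equation}
\hat\theta(t)=\bar\theta(t-\tau(t))+\sgn(b)\,\gamma\varphi e,\qquad
\mu\dot{\bar\theta}=\hat\theta-\bar\theta,
\label{filter}
\end{equation}
with $\bar\theta(t)=\hat\theta_0$ for $t\le0$. In \eqref{u2}, use $\bar\theta(t-\tau(t))$ as
the delayed estimate. The closed loop is \eqref{n1}, \eqref{n2} with
$y=\sqrt{|b|/\gamma}\,(\bar\theta-\theta)$. The amount of filtering that is needed can be
found exactly.

\begin{theorem}\label{thm.filter}
Consider \eqref{sys} with the adaptation law \eqref{filter}.

{\rm(i)} Let $2\kappa|b|\mu\ge1$. For every delay, every admissible regressor and all initial
data, $e$, $\hat\theta$ and $u$ are bounded and $e(t)\to0$.

{\rm(ii)} Let $2\kappa|b|\mu<1$ and $\tau_0>\delta>0$. There is a smooth periodic delay with
$|\tau-\tau_0|\le\delta$ and $\dot\tau<1$ for which the conclusion of Theorem
\ref{thm.main}{\rm(ii)} holds.
\end{theorem}

{\bf Proof.}
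(i) Put $W=q+\mu\|y\|^2$, and $W(t)=W(0)$ for $t<0$. From $z=y+\mu\dot y$ we get
$2\mu y^T\dot y=\|z\|^2-\|y\|^2-\mu^2\|\dot y\|^2$. Adding \eqref{energy} gives
\begin{equation}
\dot W\le\|m\|^2-\|y\|^2-2aq-\mu^2\|\dot y\|^2 .
\label{dW1}
\end{equation}
Since $\mu\|m\|^2\le W\circ r$ and $2a\mu\ge1$, this implies
\begin{equation}
\mu\dot W\le W\circ r-W-\mu^3\|\dot y\|^2 ,
\label{dW2}
\end{equation}
a borderline case of Halanay's inequality \cite{halanay66}. Let $M(t)$ be the maximum of $W$
on $[t-\tau_+,t]$. Comparison on successive intervals of length $\tau_-$ gives
\[
W(s)\le M(t)-\exp(-(s-t)/\mu)\,\big(M(t)-W(t)\big),\qquad s\ge t\ge0 .
\]
Hence $M$ is nonincreasing, and
\[
\exp(-\tau_+/\mu)\,\big(M(t)-W(t)\big)\le M(t)-M(t+\tau_+) .
\]
It follows that $M$ and $W$ converge to the same finite limit. In particular $e$ and $y$ are
bounded, and so are $\psi$, $m$, $z$, $u$ and $\dot q$.

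Integrating \eqref{dW2} over $[t,t+1]$ now gives $\int_t^{t+1}\|\dot y\|^2ds\to0$. As the
delay is bounded, $m(t)-y(t)\to0$, and so $\|m\|^2-\|y\|^2\to0$. Integrating \eqref{dW1} then
gives $\int_t^{t+1}q\,ds\to0$. The Barbalat-like lemma yields $q\to0$.

(ii) It suffices to solve \eqref{primal}. The iterates of $s\mapsto s-\frac12\sin s$ are
increasing diffeomorphisms. They commute with translation by $2\pi$, fix the multiples of
$\pi$, and tend to zero on $(-\pi,\pi)$. Since $2a\mu<1$, dominated convergence provides an
iterate $f$ such that the $2\pi$-periodic function
\[
R(s)=(1-2a\mu)\sin^2(s/2)-\sin^2(f(s)/2)
\]
has mean value $\bar R>0$. Let $\omega\tau_0$ be a large multiple of $2\pi$, and put
\[
r(t)=f(\omega t)/\omega-\tau_0,\qquad v(t)=\sin^2(\omega t/2).
\]
Then $|\tau-\tau_0|\le\pi/\omega\le\delta$, $\dot\tau<1$, and
$(1-2a\mu)v(t)-v(r(t))=R(\omega t)$. Define
\[
g_1(t)=\int_0^\infty\exp(-2as)R(\omega(t-s))\,ds-\frac{\bar R}{4a},
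\]
so that $\dot g_1+2ag_1=R(\omega t)-\bar R/2$. The function $R-\bar R$ has a bounded
primitive. Integration by parts therefore gives $g_1=\bar R/(4a)+O(1/\omega)$ uniformly in
$t$, and $g_1>0$ for large $\omega$. With $p=-v$ and $g=\mu v+g_1>0$ we obtain
\[
p\circ r-p-\mu\dot p-\dot g-2ag=\bar R/2>0 .
\]
Lemma \ref{lem.real}(ii) completes the proof.
\QED

\begin{remark}
The condition $2\kappa|b|\mu\ge1$ involves neither $\gamma$ nor the regressor, and neither
the size of the delay nor its rate of change. A lower bound for $|b|$ is enough to meet it.
\end{remark}

\section{Concluding remarks}

The delay of an incremental adaptation law may have any constant value, but arbitrarily small
variations of it can cause exponential divergence. For periodic delays, the threshold
\eqref{astar} separates guaranteed convergence from possible divergence. A weighted form of
the Lyapunov argument in \cite{sun13} thus turns out to be necessary as well as sufficient.
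For delays that are only known to lie between positive bounds, the filter \eqref{filter}
guarantees convergence exactly when $\mu\ge1/(2\kappa|b|)$. We have not decided convergence
for controller \eqref{u2} at $a=a_*$, and we have not given an exact criterion for an
individual nonperiodic delay. Error models of higher order also remain to be studied.

\section*{Appendix}

{\bf Proof of Lemma \ref{lem.real}.}
(i) Put
\[
Q_\sigma(t)=\int_0^\infty\exp(-2as)F_\sigma[Y](t-s)\,ds .
\]
The functions $\exp(-2\lambda t)F_\sigma[Y]$ and $\exp(-2\lambda t)Q_\sigma$ are continuous
and $T$-periodic, and $\dot Q_\sigma+2aQ_\sigma=F_\sigma[Y]$. By \eqref{pos},
$Q_\sigma\ge Q_1\ge c_1\exp(2\lambda t)$ for some $c_1>0$.

Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ for $t\le0$ and $1$ for $t\ge1$. Prescribe
\[
y=z_0\big[1+\chi\,(Y-1)\big],\qquad z=y+\mu\dot y,\qquad m=y\circ r .
\]
Then \eqref{n2} holds. The function $D=F_\sigma[y/z_0]-F_\sigma[Y]$ vanishes for
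$t\ge t_1=1+\tau_+$. The solution of the linear equation \eqref{energy} with $q(0)=e(0)^2$ is
\[
q(t)=z_0^2Q_\sigma(t)+\exp(-2at)\Big[e(0)^2-z_0^2Q_\sigma(0)
+z_0^2\int_0^t\exp(2as)D(s)\,ds\Big].
\]
It satisfies $q\ge z_0^2Q_\sigma>0$ on $[0,\infty)$ whenever
\begin{equation}
e(0)^2\ge z_0^2\Big[Q_\sigma(0)+\int_0^{t_1}\exp(2as)|D(s)|\,ds\Big].
\label{start}
\end{equation}
In that case define
\[
e=\sgn(e(0))\sqrt q,\qquad\psi=(z-m)/e .
\]
Then $z=m+\psi e$, so $F_\sigma[y]=-2m\psi e-(1+\sigma)\psi^2e^2$. Dividing \eqref{energy} by
$2e$ gives the differential equation in \eqref{n1}. We have thus found the solution for the
regressor $\psi$, and $|e(t)|\ge|z_0|\sqrt{c_1}\exp(\lambda t)$.

For $t\ge t_1$ there is a constant $C\ge0$ such that
\[
\psi=\pm\frac{\exp(-\lambda t)\,(Y+\mu\dot Y-Y\circ r)}
{\sqrt{\exp(-2\lambda t)Q_\sigma+C\exp(-2(a+\lambda)t)}} .
\]
The numerator is periodic. It is not identically zero, since otherwise $F_1[Y]\equiv0$. The
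first term under the root is periodic and positive. Hence $\psi$ is asymptotically periodic.
If $\tau$ is smooth, so is every function in the construction.

(ii) Choose $c_2>0$ such that $p\circ r-p-\mu\dot p\ge\dot g+2ag+2c_2$. Let $\ell$ be either
$c_2/(\tau_++\mu)$ or $0$, and use the construction above with
\[
P=1+\varepsilon p,\qquad\lambda=\varepsilon\ell .
\]
As $\varepsilon\downarrow0$, uniformly in $t$,
\begin{align*}
\exp(-\lambda t)\,(Y+\mu\dot Y)&=1+\varepsilon(p+\mu\dot p+\mu\ell)+O(\varepsilon^2),\\
\exp(-\lambda t)\,Y\circ r&=1+\varepsilon(p\circ r-\ell\tau)+O(\varepsilon^2).
\end{align*}
For both values of $\sigma$ and all small $\varepsilon$, it follows that
\begin{align*}
\exp(-2\lambda t)F_\sigma[Y]
&=2\varepsilon\big[p\circ r-p-\mu\dot p-\ell(\tau+\mu)\big]+O(\varepsilon^2)\\
&\ge2\varepsilon\big[\dot g+2(a+\lambda)g\big].
\end{align*}
Integration gives $Q_\sigma(t)\ge2\varepsilon\exp(2\lambda t)g(t)>0$, which proves
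\eqref{pos}.

The same expansions give $Q_\sigma(0)=O(\varepsilon)$. Moreover, $Y-1$ and $\dot Y$ are
$O(\varepsilon)$ on $[-\tau_+,t_1]$, so $D=O(\varepsilon)$ on $[0,t_1]$. Thus \eqref{start}
holds for the given $e(0)\ne0$ when $\varepsilon$ is small. On $[0,\infty)$ we have
$|z-m|=O(\varepsilon)\exp(\lambda t)$ and
$|e|\ge|z_0|\sqrt{2\varepsilon\min g}\,\exp(\lambda t)$. Therefore
$\sup|\psi|=O(\sqrt\varepsilon)$. The choice $\ell>0$ gives the first regressor. The choice
$\ell=0$ gives the second, because then $\sup|z-z_0|=O(\varepsilon)$.
\QED

{\bf Proof of Lemma \ref{lem.alt}.}
We show that for each $a>0$ exactly one of the following holds.
\begin{itemize}
\item[(A)] $\exp(-2at)\rho(t)$ is nonincreasing for some invariant density $\rho$.
\item[(B)] $p\circ r-p>\dot g+2ag$ for some smooth $T$-periodic $p$ and $g>0$.
\end{itemize}
In (A) we may take $\rho$ right-continuous. Monotonicity and periodicity give
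$\rho(s)\le\exp(2aT)\rho(t)$ for all $s$ and $t$, so $\rho$ lies between two positive
constants.

Assume (A). For smooth periodic $g>0$, integration by parts gives
\[
\int_0^T(\dot g+2ag)\rho\,dt=\int_{(0,T]}g\,(2a\rho\,dt-d\rho)\ge0 .
\]
On the other hand, $\int_0^T(p\circ r-p)\rho\,dt=0$. So (B) fails.

Assume that (B) fails. In the Banach space of continuous $T$-periodic functions, the convex
cone
\[
\{p\circ r-p-\dot g-2ag:\ p,g\text{ smooth and $T$-periodic},\ g>0\}
\]
is then disjoint from the open convex cone of strictly positive functions. By the
Hahn--Banach and Riesz theorems, there is a nonzero finite measure $\nu\ge0$ on
$\R/T\mathbb Z$ against which every member of the first cone has a nonpositive integral.
Since $p$ ranges over a linear space,
\[
\int(p\circ r-p)\,d\nu=0,\qquad\int(\dot g+2ag)\,d\nu\ge0 .
\]
By approximation, these relations hold for all continuous periodic $p$ and all smooth
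periodic $g\ge0$. Extend $\nu$ periodically to $\R$. For a smooth compactly supported
$\phi\ge0$, let $g$ be the sum of all translates of $\exp(-2at)\phi(t)$ by multiples of $T$.
The second relation becomes
\[
\int_\R\dot\phi(t)\exp(-2at)\,d\nu(t)\ge0 .
\]
The distribution $\exp(-2at)\nu$ thus has a nonpositive derivative, and so it is a
nonincreasing function. Hence $d\nu=\rho\,dt$ with $\exp(-2at)\rho$ nonincreasing, and the
right-continuous version of $\rho$ is periodic. The first relation is \eqref{inv}. This
proves (A).

Finally, (A) persists when $a$ is increased, and (B) persists under small changes of $a$.
Therefore (A) holds for $a\ge a_*$ and (B) holds for $a<a_*$.
\QED

\end{document}
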